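# Do Similar Distributions Have Similar Diffusion Codes? A Log-Likelihood Variance Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model assigns a latent code to each input by running its probability flow ODE from data to noise. The code is determined by the data distribution, so it is identifiable. We ask whether this identifiability is robust. Existing stability bounds for the flow require regular data and deteriorate as the regularity is lost. We first show that a small training loss does not suffice: a denoiser can be nearly optimal, generate exactly the right distribution, and still permute the codes of the data clusters. We then prove that the exact encoders of any two distributions with finite first moments differ, in root mean square on their overlap, by at most 16 times their Hellinger distance. The constant does not depend on the dimension, the noise range, or any property of the data, and the linear rate is optimal. The proof bounds the motion of the codes by the standard deviation of the change in log-likelihood.

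## 1 Introduction

The deterministic sampler of a diffusion model can be run backwards to give an encoder [1, 2]. Song et al. [1] pointed out that this encoding is uniquely determined by the data distribution, and experiments find that separately trained models match noise to images in nearly the same way [3, 4]. Two models, however, never represent exactly the same distribution. Identifiability can account for their agreement only if it survives small perturbations.

The map from noise to data is known as the Kim–Milman map [5]. Chewi, Pooladian and Zhang [6] bounded its variation by a relative Fisher information. Chewi, Eichinger and Pooladian [7] obtained bounds in relative entropy and, up to a logarithm, in Wasserstein distance. These results require a sufficiently regular target, of the kind whose flow map is Lipschitz. For data made of well-separated clusters, the Lipschitz constant of the flow can be very large.

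We therefore ask: **For arbitrary data, does closeness of two distributions force their diffusion codes to be close, uniformly in the dimension and in the noise range?** To our knowledge this has remained open.

Our question comes from Nielsen, Marconato, Dittadi and Gresele [8], who studied its counterpart for softmax models. They permute clusters of embeddings and send a scale parameter to infinity, so that the Kullback–Leibler (KL) divergence vanishes while the representations stay apart. They then recover similarity by controlling variances of log-likelihood differences. We adapt the first idea to show that the denoising loss does not control codes. A similar variance appears in our bound for exact encoders, where, unlike in the softmax case, a small KL divergence is enough.

The **organization and results** are as follows:

- We show that cluster codes can be permuted at excess loss $O(1/\log\rho)$, where $\rho$ is the largest noise level, and that this rate is sharp (Section 3, Theorem 3.1).
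- We prove that the speed of the exact encoder is at most five times the standard deviation of the rate of change of the log-likelihood (Section 4.2, Theorem 4.2).
- We deduce dimension-free bounds in Hellinger distance, KL divergence and $\chi^2$ divergence, together with consequences for zero noise and for decoders (Section 4.3, Theorem 4.3).

## 2 Model Class and Identifiability

**Model class.** Let $\gamma=N(0,I_d)$. Let $X\sim p$ have a finite first moment, and let $G\sim\gamma$ be independent of $X$. We index noise by its inverse standard deviation $\lambda\in[0,\Lambda]$, where $\Lambda<\infty$ is arbitrary. We write $p_\lambda$ for the law, and also the density, of $U_\lambda=\lambda X+G$. The exact denoiser and its probability flow are

$$m^p_\lambda(u)=\mathbb E[X\mid U_\lambda=u],\qquad \frac{du_\lambda}{d\lambda}=m^p_\lambda(u_\lambda).\tag{1}$$

Up to rescaling and a change of time, (1) is the ODE of [1, 2]. Let $F_p^{\lambda}$ send $u_\Lambda$ to $u_\lambda$. The **encoder** is $F_p:=F_p^0$, and $F_p(u)$ is the **code** of $u$. The following facts are standard; Appendix A gives a proof.

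**Lemma 2.1.** *For every $\lambda\in[0,\Lambda]$, the map $F_p^\lambda$ is well defined, is 1-Lipschitz, and pushes $p_\Lambda$ to $p_\lambda$. If $p$ has bounded support, it is a diffeomorphism.*

In the bounded case we call $T_p=F_p^{-1}$ the **decoder**.

**Identifiability.** A learned denoiser $\tilde m$ defines an encoder through the same ODE. Its excess loss in the continuous-time variational bound [9] is

$$\mathcal E(\tilde m)=\int_0^\Lambda \mathbb E\,|\tilde m_\lambda(U_\lambda)-m^p_\lambda(U_\lambda)|^2\,\lambda\,d\lambda .$$

A smooth denoiser with zero excess loss equals $m^p$ for $\lambda>0$. Its codes are therefore determined by $p$, without even a linear ambiguity. If $\tilde m=m^q$ is the exact denoiser of another distribution, then $\mathcal E(m^q)=\mathrm{KL}(p_\Lambda\|q_\Lambda)$ [10].

**Representational similarity.** Since there is no ambiguity to remove, we compare the codes of the same input in Euclidean norm. We do not normalize by the dimension. A typical code has length about $\sqrt d$, so a dimension-free bound is a strong form of similarity.

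## 3 Near-Optimal Denoisers Can Have Dissimilar Codes

In [8], a growing norm of the unembeddings hides a permutation of clusters. Here a growing noise range does the same.

**Theorem 3.1.** *Let $d\ge2$ and $\Lambda\ge1$, and let $p$ be supported in the unit ball. Let $B_1,\dots,B_k$ be a measurable partition of $\mathbb R^d$ with $p_\Lambda(B_j)=1/k$. Fix a permutation $\omega$ of $\{1,\dots,k\}$ and $\delta>0$. There are a $\gamma$-preserving diffeomorphism $\Phi$ and a constant $c$ such that, for every $\rho>1$, some smooth denoiser $\tilde m$ has the following properties.*

1. *It equals $m^p$ for $\lambda\notin(1/\rho,1)$, and its flow has law $p_\lambda$ at every level.*
2. *Its excess loss is at most $c/\log\rho$.*
3. *Its decoder is $T_p\circ\Phi$, and its encoder is $\Phi^{-1}\circ F_p$.*
4. *With probability at least $1-\delta$ over $Z\sim\gamma$, if $T_p(Z)\in B_j$ then $T_p(\Phi(Z))\in B_{\omega(j)}$.*

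*Proof sketch.* A smooth $\gamma$-preserving motion can exchange the code regions $F_p(B_j)$ up to a small error. We carry out this motion slowly over the levels $1/\rho<\lambda<1$. The displacement is linear in the speed and the loss is quadratic. Spreading the motion over $\log\rho$ scales therefore costs $O(1/\log\rho)$. The full proof is in Appendix B. ∎

The map $\Phi$ does not depend on $\rho$. The codes thus stay a fixed distance apart while the loss tends to its minimum. The next bound, also proved in Appendix B, shows that the logarithm is the right rate.

**Proposition 3.2.** *Let $0<\lambda_0<\Lambda$, and let $\tilde m$ be a smooth denoiser whose backward flow $\tilde F^\lambda$ exists for $\lambda\in[\lambda_0,\Lambda]$. Suppose that $\tilde m$ is monotone in $u$, or that $\tilde F^\lambda$ pushes $p_\Lambda$ to $p_\lambda$ for all these $\lambda$. Then*

$$\int|\tilde F^{\lambda_0}-F_p^{\lambda_0}|^2\,p_\Lambda\le\log(\Lambda/\lambda_0)\;\mathcal E(\tilde m).$$

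Exact denoisers are monotone, so this applies to $\tilde m=m^q$. The bound diverges with the noise range, and Theorem 3.1 shows that the size of the denoising error alone cannot give a better one. To remove the logarithm, we must use that both denoisers come from distributions.

## 4 When Close Distributions Have Similar Codes

We express the change in a code through log-likelihoods (Section 4.1), bound it by their variance (Section 4.2), and integrate the bound (Section 4.3).

### 4.1 Codes and Log-Likelihood Differences

Let $p,q$ have bounded support. Join them by $p^\tau=(1-\tau)p+\tau q$, and set

$$h^\tau_\lambda:=\partial_\tau\log p^\tau_\lambda=\frac{q_\lambda-p_\lambda}{p^\tau_\lambda}.$$

This function has mean zero under $p^\tau_\lambda$.

**Lemma 4.1.** *Let $0<\tau<1$ and $0<\lambda_0<\Lambda$. Along the trajectory of $p^\tau$ with $u_\Lambda=u$, let $J_\lambda=\partial u_{\lambda_0}/\partial u_\lambda$. Then*

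$$\partial_\tau F^{\lambda_0}_{p^\tau}(u)=-\int_{\lambda_0}^\Lambda J_\lambda\,\nabla h^\tau_\lambda(u_\lambda)\,\frac{d\lambda}{\lambda}.$$

*Proof.* Tweedie's formula $\lambda m^p_\lambda=u+\nabla\log p_\lambda$ gives $\partial_\tau m^{p^\tau}_\lambda=\nabla h^\tau_\lambda/\lambda$. Differentiate (1) in $\tau$ and apply variation of constants. ∎

As in Lemma 4.1 of [8], the discrepancy depends on a difference of log-likelihoods and is unaffected by adding a constant to it. This points to the variance as the quantity to control.

### 4.2 A Log-Likelihood Variance Bound

**Theorem 4.2.** *In the setting of Lemma 4.1,*

$$\int\big|\partial_\tau F^{\lambda_0}_{p^\tau}\big|^2\,p^\tau_\Lambda\;\le\;25\,\operatorname{Var}_{p^\tau_\Lambda}\!\big[\partial_\tau\log p^\tau_\Lambda\big].$$

*Proof sketch.* We test Lemma 4.1 against a vector field $w$ transported by the flow. The flow contracts $w$ at a rate given by the rescaled posterior covariance $A$, so the total $A$-weighted energy of $w$ over all scales is bounded.

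Integration by parts reduces the theorem to a bound on $Av$, where $v$ solves a heat equation with source $w$ and damping rate 1. The weighted energy estimate for this equation is coercive only for damping rates above 1, so it just fails for $v$. Taking a spatial gradient raises the damping rate by one, which lets us control $\nabla v$. An exact identity then bounds $Av$ by the space and time derivatives of $v$. The full proof is in Appendix C. ∎

### 4.3 Bounding Code Dissimilarity by Distributional Distance

We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\int(p-q)^2/q$. The results of this subsection are proved in Appendix D.

**Theorem 4.3.** *For every $d$, every $\Lambda>0$, and all $p,q$ with finite first moments,*

$$\Big(\int|F_p-F_q|^2\,\min(p_\Lambda,q_\Lambda)\Big)^{1/2}\le16\,H(p_\Lambda,q_\Lambda)\le16\,H(p,q),\tag{2}$$

$$\int|F_p-F_q|\;p_\Lambda\le16\sqrt{\mathrm{KL}(p\|q)}+5\,\mathrm{KL}(p\|q),\tag{3}$$

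$$\Big(\int|F_p-F_q|^2\,p_\Lambda\Big)^{1/2}\le16\sqrt{\chi^2(p\|q)}.\tag{4}$$

*The same bounds hold for $F_p^\lambda-F_q^\lambda$ at every level $\lambda$.*

The weight in (2) has total mass at least $1-H(p_\Lambda,q_\Lambda)$. Only the noisy laws enter the first inequality of (2), so it is also informative for mutually singular $p$ and $q$. For instance, convexity of KL gives $H^2(p_\Lambda,q_\Lambda)\le\Lambda^2W_2^2(p,q)/2$.

Uniformity in $\Lambda$ allows us to remove the noise altogether. Write $f_{p,\sigma}(x)$ for the code of $x/\sigma$ when $\Lambda=1/\sigma$.

**Corollary 4.4.** *If $p$ has a density and a finite first moment, then $f_{p,\sigma}$ converges in $p$-probability to a map $f_p$ as $\sigma\to0$. For any two such densities,*

$$\int|f_p-f_q|^2\min(p,q)\le256\,H^2(p,q).$$

The theorem also says when two models produce similar outputs from the same noise.

**Corollary 4.5.** *Let $p,q$ have bounded support, let $Z\sim\gamma$, and put $\varepsilon=H(p_\Lambda,q_\Lambda)$. For every Borel set $B$ and every $t>0$,*

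$$\Pr\big[\mathbf 1_B(T_pZ)\ne\mathbf 1_B(T_qZ)\big]\le\Pr\big[\operatorname{dist}(Z,\partial F_p(B))\le t\big]+\varepsilon+256\,\varepsilon^2/t^2 .$$

*If $T_p$ is $L$-Lipschitz, then $\mathbb E|T_pZ-T_qZ|\le L\big(16\sqrt{\mathrm{KL}(q\|p)}+5\,\mathrm{KL}(q\|p)\big)$.*

## 5 Examples

**The rate is optimal.** Take $p=\delta_0$ and $q=\delta_a$. Then $F_p-F_q=\Lambda a$ and $H^2(p_\Lambda,q_\Lambda)=2(1-e^{-\Lambda^2|a|^2/8})$. As $a\to0$, the left side of (2) is asymptotic to $2H(p_\Lambda,q_\Lambda)$. The best constant therefore lies between 2 and 16. As $|a|\to\infty$, the codes diverge while $H\le\sqrt2$. The weight in (2) therefore cannot be replaced by $p_\Lambda$.

**Decoders have no such universal bound.** Put mass $1/2$ on each of two points at distance $R$, and obtain $q$ by moving mass $\epsilon$ from one to the other. Then $H(p,q)\le2\epsilon$, so the codes differ by at most $32\epsilon$ in the sense of (2). Comparing means gives $\mathbb E|T_pZ-T_qZ|\ge\Lambda R\epsilon$, which is unbounded in $R$.

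## 6 Discussion

**Limitations.** Theorem 4.3 concerns exact encoders of possibly wrong distributions. It covers any density estimate whose flow is integrated exactly. It does not cover an arbitrary trained network, and Theorem 3.1 shows that a small loss cannot substitute for exactness. We do not treat discretization error and report no experiments. For decoders we obtain only Corollary 4.5. We also leave open whether $\chi^2$ can be replaced by KL in (4).

**Earlier stability results.** The closest results are [6, 7], which study the map from noise to data under regularity assumptions. We study its inverse, for which no regularity is needed. Corollary 4.5 transfers our bound back to decoders using only a Lipschitz constant of the final map. It does not supersede the Wasserstein estimate of [7]. When one distribution is Gaussian, bounding displacement along the heat flow by entropy is the argument of Otto and Villani [11]. That argument relies on exponential decay of the relative Fisher information, which fails for general pairs.

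**Why do softmax models behave differently?** Softmax embeddings depend on the log-probabilities of all labels, including very unlikely ones. The distances in [8, 12] must therefore give weight to labels that KL nearly ignores. In Theorem 4.2, the variance is taken under the model's own distribution. This makes it a Fisher information, whose associated distance is comparable to $H$ and is dominated by $\sqrt{\mathrm{KL}}$.

**Conclusion and outlook.** The identifiability of diffusion codes is robust to changes in the distribution, with a universal constant. It is not uniformly robust to errors in the denoiser. Determining which architectures keep a learned denoiser close enough to an exact one to avoid the logarithm is a natural next problem.

## Appendix A. Basic Properties of the Flow

*Proof of Lemma 2.1.* The posterior of $X$ given $U_\lambda=u$ is proportional to $K\,p(dx)$, where $K=\exp(\lambda u\cdot x-\lambda^2|x|^2/2)$. For $\lambda>0$ the denoiser is therefore smooth, and

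$$\nabla m^p_\lambda=\lambda\operatorname{Cov}(X\mid U_\lambda=u)\succeq0.$$

In particular it is monotone. Backward solutions of (1) do not move apart, and their norm grows at rate at most $|m^p_\lambda(0)|$. Hence $F_p^\lambda$ exists and is 1-Lipschitz for $\lambda>0$.

We will use a comparison inequality. Let $u,\tilde u$ be trajectories of fields $m,\tilde m$ that agree at $\Lambda$, with $m$ monotone. Differentiating $|\tilde u-u|^2$ gives

$$|\tilde u_{\lambda_0}-u_{\lambda_0}|\le\int_{\lambda_0}^\Lambda|\tilde m_\lambda-m_\lambda|(\tilde u_\lambda)\,d\lambda.\tag{5}$$

If $p$ has bounded support, then $m^p$ and its spatial derivatives are bounded on $[0,\Lambda]\times\mathbb R^d$. The flow then consists of diffeomorphisms. Differentiating $p_\lambda(u)=\int\gamma(u-\lambda x)\,p(dx)$ gives $\partial_\lambda p_\lambda=-\operatorname{div}(p_\lambda m^p_\lambda)$, which proves the pushforward property.

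For general $p$, let $p^{(n)}$ be the law of $X\mathbf 1\{|X|\le n\}$. These laws converge to $p$ in total variation. The functions $K$ and $xK$ are bounded in $x$, locally uniformly in $\lambda>0$ and $u$. The denoisers therefore converge locally uniformly. Applying (5) with monotone field $m^{p^{(n)}}$ gives

$$F^\lambda_{p^{(n)}}\to F_p^\lambda\quad\text{pointwise, for }\lambda>0.\tag{6}$$

The pushforward property passes to the limit. Finally,

$$\int\!\!\int_0^\Lambda|m^p_\lambda(F^\lambda_pu)|\,d\lambda\;p_\Lambda(du)\le\Lambda\,\mathbb E|X|.$$

So $F_p^\lambda$ converges almost everywhere as $\lambda\to0$. The maps are 1-Lipschitz, so they converge everywhere, and the limit pushes $p_\Lambda$ to $\gamma$. ∎

## Appendix B. Near-Optimal Denoisers: Details

Approximating rearrangements by flows is classical [13], and the freedom to alter a score without changing the marginals is studied in [14]. We give the short construction that we need.

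*Proof of Theorem 3.1.* The sets $C_j=F_p(B_j)$ have Gaussian measure $1/k$. Apply the Gaussian distribution function to each coordinate, which identifies $\gamma$ with Lebesgue measure on $(0,1)^d$.

Choose a fine cubic grid whose number of cubes is divisible by $k$. Divide its cubes into $k$ families of equal size, with unions $C_j'$ satisfying $\sum_j|C_j\triangle C_j'|\le\delta/3$. Choose a permutation of the cubes taking family $j$ to family $\omega(j)$. Write it as a product of transpositions of cubes that share a face.

For one transposition, write the union of the two cubes as $[-2a,2a]\times[-a,a]^{d-1}$, and put

$$N(z_1,z_2)=\big((z_1/2a)^{2n}+(z_2/a)^{2n}\big)^{1/n}.$$

This function is even and homogeneous of degree two. The flow of $(-\partial_2N,\partial_1N,0,\dots,0)$ therefore has the same period on every level curve. Half a period sends $(z_1,z_2)$ to $(-z_1,-z_2)$, which exchanges the two cubes.

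Multiply this field by a smooth cutoff $\chi(N,z_3,\dots,z_d)$ with compact support in $(0,1)\times(-a,a)^{d-2}$. The field remains divergence-free, because the cutoff is constant along its trajectories. If $n$ is large and $\chi=1$ on most of its domain, the flow exchanges the cubes outside a set of arbitrarily small measure. It fixes everything outside their union.

Concatenate these flows smoothly, with total error at most $\delta/3$, and return to Gaussian coordinates. We obtain $\gamma$-preserving diffeomorphisms $\Phi_\theta$, $0\le\theta\le1$, generated by a smooth compactly supported field $V_\theta$, with $\Phi_0=\mathrm{id}$. The map $\Phi=\Phi_1$ sends $C_j$ into $C_{\omega(j)}$ for every $j$, outside a set of total measure at most $\delta$. This proves property 4.

Choose a smooth function $\theta(\lambda)$ that is 0 for $\lambda\le1/\rho$, is 1 for $\lambda\ge1$, and satisfies $0\le\lambda\theta'\le2/\log\rho$. Let $T_\lambda$ be the exact flow from level 0 to level $\lambda$. Then $T_\lambda\circ\Phi_{\theta(\lambda)}$ is the flow of

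$$\tilde m_\lambda=m^p_\lambda+\theta'(\lambda)\,\big((\nabla T_\lambda)V_{\theta(\lambda)}\big)\circ T_\lambda^{-1},$$

where $\nabla T_\lambda$ is the Jacobian matrix. This proves properties 1 and 3. Since $p$ is supported in the unit ball, $\nabla m^p_\lambda\preceq\lambda I$. Hence $\|\nabla T_\lambda\|_{\rm op}\le e^{1/2}$ for $\lambda\le1$, and

$$\mathcal E(\tilde m)\le e\sup|V|^2\int_{1/\rho}^1\theta'^2\,\lambda\,d\lambda\le\frac{4e\sup|V|^2}{\log\rho}.\qquad∎$$

*Proof of Proposition 3.2.* If the learned flow has marginals $p_\lambda$, use (5) with monotone field $m^p$. If $\tilde m$ is monotone, exchange the roles of the two fields. In both cases the error is evaluated at a point with law $p_\lambda$. Square, apply Cauchy–Schwarz with weights $\lambda$ and $1/\lambda$, and take expectations. ∎

## Appendix C. The Log-Likelihood Variance Bound: Details

Fix $\tau\in(0,1)$. We use the time $s=\log\lambda\in[s_0,S]$, where $s_0=\log\lambda_0$ and $S=\log\Lambda$.

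### C.1 Notation and Identities

Let $\ell=\log p^\tau_\lambda$, $h=h^\tau_\lambda$, and

$$b=\lambda m^{p^\tau}_\lambda=u+\nabla\ell,\qquad A=\nabla b=I+\nabla^2\ell\succeq0.$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p^\tau_\lambda)$. A subscript specifies the time. For fields $a,g$ define

$$[a,g]=\int_{s_0}^S\langle a,g\rangle\,ds,\qquad[a,g]_A=[a,Ag],\qquad[a]^2=[a,a],\qquad[a]_A^2=[a,a]_A.$$

For a vector field $a$, the matrix $\nabla a$ has columns $\nabla a_i$. Thus $[\nabla a]_A^2=\sum_i[\nabla a_i]_A^2$.

The adjoint of $\nabla$ is $\nabla^*a=-\operatorname{div}a-a\cdot\nabla\ell$. The following operators act componentwise:

$$D=\partial_s+b\cdot\nabla,\qquad\mathcal L=\nabla^*\nabla=-\Delta-\nabla\ell\cdot\nabla,\qquad\square=D+\mathcal L=\partial_s-\Delta+u\cdot\nabla.$$

The operator $\square$ is the Ornstein–Uhlenbeck heat operator. For $\kappa>0$, the equation $(\square+\kappa)a=g$ with $a_{s_0}=0$ has the solution

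$$a_s(u)=\int_{s_0}^se^{-\kappa(s-t)}\,\mathbb E\,g_t\big(e^{-(s-t)}u+\sqrt{1-e^{-2(s-t)}}\,G\big)\,dt.\tag{7}$$

All fields below are smooth, and all their derivatives have polynomial growth. This holds for $b$, $A$ and $h$ because they are built from posterior moments of bounded variables, and (7) preserves the property. The densities have Gaussian tails. All integrations by parts and differentiations under the integral are therefore justified.

The continuity equation gives

$$\tfrac d{ds}\langle a,g\rangle=\langle Da,g\rangle+\langle a,Dg\rangle.\tag{8}$$

For a scalar function $a$, direct differentiation gives

$$\nabla Da=D\nabla a+A\nabla a,\qquad\nabla\mathcal La=\mathcal L\nabla a+(I-A)\nabla a,\qquad\nabla\square a=(\square+1)\nabla a.\tag{9}$$

The continuity equation can also be written as $\partial_s\ell=-d-u\cdot\nabla\ell-\Delta\ell-|\nabla\ell|^2$. Taking its Hessian, and separately its derivative in $\tau$, gives

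$$DA=\mathcal LA+2A-2A^2,\qquad Dh=\mathcal Lh.\tag{10}$$

The first equation is a form of the covariance equation of stochastic localization [15]. Commutation rules such as (9) are standard [16].

### C.2 Two Energy Estimates

**Lemma C.1.** *Let $a,g$ be vector fields with $(\square+\kappa)a=g$ and $a_{s_0}=0$. Then $\sup_s\|a\|_s\le\kappa^{-1}\sup_s\|g\|_s$, and*

$$(\kappa-1)[a]_A^2+[Aa]^2\le[a,g]_A.\tag{11}$$

*In particular, if $\kappa=2$, then*

$$[a]_A\le[g]_A,\qquad[a,g]_A\le[g]_A^2,\qquad[Aa]^2\le\tfrac14[g]_A^2.\tag{12}$$

*The same statements hold for matrix fields.*

*Proof.* By (8), $\frac12\frac d{ds}\|a\|^2\le-\kappa\|a\|^2+\|a\|\|g\|$, which proves the first claim. By (8) and (10),

$$\tfrac d{ds}\langle a,Aa\rangle=2\langle g-\kappa a-\mathcal La,Aa\rangle+\langle a,(\mathcal LA)a\rangle+2\langle a,Aa\rangle-2\|Aa\|^2.$$

The operator $\mathcal L$ is symmetric, and $\mathcal L(a_ia_j)=a_i\mathcal La_j+a_j\mathcal La_i-2\nabla a_i\cdot\nabla a_j$. Hence

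$$\langle a,(\mathcal LA)a\rangle=2\langle\mathcal La,Aa\rangle-2\sum_k\langle\partial_ka,A\partial_ka\rangle\le2\langle\mathcal La,Aa\rangle.$$

Substitute this bound, integrate in $s$, and use $\langle a,Aa\rangle_S\ge0$. This gives (11). For (12), combine (11) with $[a,g]_A\le[a]_A[g]_A$. For matrix fields, sum the differential inequalities over columns. ∎

**Lemma C.2.** *Suppose that $Dw=-Aw$, $(\square+\kappa)a=w$ and $a_{s_0}=0$. Then*

$$[a,w]_A=[Da]^2+[\nabla a]_A^2+\tfrac12\|\nabla a\|_S^2+\tfrac\kappa2\|a\|_S^2-\langle a,w\rangle_S.\tag{13}$$

*Proof.* By (8), $[a,w]_A=[Da,w]-\langle a,w\rangle_S$. Using $w=Da+\mathcal La+\kappa a$ and the first rule in (9),

$$\langle Da,w\rangle=\|Da\|^2+\tfrac12\tfrac d{ds}\|\nabla a\|^2+\langle\nabla a,A\nabla a\rangle+\tfrac\kappa2\tfrac d{ds}\|a\|^2.$$

Integrating in $s$ proves the claim. ∎

### C.3 The Estimate at Damping Rate One

**Lemma C.3.** *Suppose that $Dw=-Aw$ and $\|w\|_{s_0}=1$. Let $(\square+1)v=w$ with $v_{s_0}=0$. Then*

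$$[Av]^2\le\tfrac92,\qquad\|v\|_S\le1,\qquad\|\nabla v\|_S\le\tfrac32.$$

*Proof.* Since $\frac d{ds}\|w\|^2=-2\langle w,Aw\rangle$, the norm of $w$ is nonincreasing. Writing $\mu=\|w\|_S$, we have $[w]_A^2=(1-\mu^2)/2$. Lemma C.1 gives $\|v\|_S\le1$.

Split $v=y+r$, where

$$(\square+2)y=w,\qquad(\square+1)r=y,\qquad y_{s_0}=r_{s_0}=0.$$

*Step 1: derivatives of $y$.* Put $\alpha=[Dy]^2$ and $\beta=[\nabla y]_A^2$. By (13) with $\kappa=2$, and by (12),

$$\alpha+\beta+\tfrac12\|\nabla y\|_S^2=[y,w]_A+\langle y,w\rangle_S-\|y\|_S^2\le[w]_A^2+\frac{\mu^2}4=\frac12-\frac{\mu^2}4.\tag{14}$$

The same argument applies to every earlier end time. Hence $\|\nabla y\|_s\le1$ for all $s$.

*Step 2: the gradient of $r$.* By (9), $(\square+2)\nabla r=\nabla y$. The damping rate is now 2, so Lemma C.1 gives

$$[\nabla r]_A^2\le\beta,\qquad[A\nabla r]^2\le\beta/4,\qquad\|\nabla r\|_S\le1/2.\tag{15}$$

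In particular, $\|\nabla v\|_S\le3/2$.

*Step 3: the time derivative of $r$.* For any field $g$, differentiate $\langle\mathcal Lr,g\rangle=\langle\nabla r,\nabla g\rangle$ using (8) and (9). The terms containing $Dg$ cancel, leaving

$$\langle D\mathcal Lr,g\rangle=\langle\nabla Dr,\nabla g\rangle-2\langle A\nabla r,\nabla g\rangle.$$

Put $a=Dr=y-\mathcal Lr-r$, which vanishes at $s_0$. Apply $D$ to $(D+\mathcal L+1)r=y$ and pair with $a$:

$$\tfrac12\tfrac d{ds}\|a\|^2+\|\nabla a\|^2+\|a\|^2=\langle Dy,a\rangle+2\langle A\nabla r,\nabla a\rangle.$$

The right side is at most $\frac12\|Dy\|^2+\frac12\|a\|^2+\|A\nabla r\|^2+\|\nabla a\|^2$. Integrating and using (15) gives

$$[Dr]^2\le\alpha+2[A\nabla r]^2\le\alpha+\beta/2.$$

*Step 4: conclusion.* The preceding steps give $[Dv]^2\le4\alpha+\beta$ and $[\nabla v]_A^2\le4\beta$. Apply (11) and (13) to $v$ with $\kappa=1$, and then use (14):

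$$[Av]^2\le[v,w]_A\le5(\alpha+\beta)+\frac98+\frac12+\mu\le\frac{33}8+\mu-\frac54\mu^2\le\frac{33}8+\frac15<\frac92.\qquad∎$$

### C.4 Proof of Theorem 4.2

Write $F=F^{\lambda_0}_{p^\tau}$ and $\xi=\nabla h$. Let $\varphi$ be a smooth compactly supported vector field with $\|\varphi\|_{s_0}=1$. Along each trajectory, define $w=J_\lambda^\top\varphi(u_{\lambda_0})$. Then $Dw=-Aw$ and $w_{s_0}=\varphi$. The field $w$ is smooth and compactly supported, since $b$ is bounded. Lemmas 2.1 and 4.1 give

$$\int\varphi(F(u))\cdot\partial_\tau F(u)\;p^\tau_\Lambda(du)=-[w,\xi].\tag{16}$$

By (8) and (10), $\frac d{ds}\|h\|^2=2\|\xi\|^2$. Hence

$$[\xi]^2\le\tfrac12\|h\|_S^2.\tag{17}$$

By (9) and (10), $D\xi=(\mathcal L+1)\xi-2A\xi$. With $v$ as in Lemma C.3, it follows that

$$\tfrac d{ds}\langle v,\xi\rangle=\langle w,\xi\rangle-2\langle Av,\xi\rangle.$$

Integrating in $s$, and then by parts in $u$, we obtain

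$$[w,\xi]=\langle\nabla^*v,h\rangle_S+2[Av,\xi].\tag{18}$$

To bound the first term, use $\partial_i\nabla^*v=\nabla^*\partial_iv+((I-A)v)_i$. Since $A\succeq0$, at time $S$ we have

$$\|\nabla^*v\|^2=\sum_{i,j}\langle\partial_jv_i,\partial_iv_j\rangle+\langle v,(I-A)v\rangle\le\|\nabla v\|^2+\|v\|^2\le\frac{13}4.$$

Combining this with (17), (18) and Lemma C.3 gives

$$|[w,\xi]|\le\Big(\frac{\sqrt{13}}2+3\Big)\|h\|_S\le5\|h\|_S.$$

The map $F$ is a diffeomorphism pushing $p^\tau_\Lambda$ to $p^\tau_{\lambda_0}$. As $\varphi$ varies, $\varphi\circ F$ therefore ranges over all smooth compactly supported fields of unit norm in $L^2(p^\tau_\Lambda)$. By (16), $\|\partial_\tau F\|_S\le5\|h\|_S$. Since $h$ has mean zero, this is the claim. ∎

## Appendix D. From Variances to Divergences

*Proof of Theorem 4.3.* First let $p,q$ have bounded support and let $\lambda_0>0$. Abbreviate $P=p_\Lambda$, $Q=q_\Lambda$, $P^\tau=p^\tau_\Lambda$, and $\dot F^\tau=\partial_\tau F^{\lambda_0}_{p^\tau}$. Set

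$$I_\tau=\int\frac{(Q-P)^2}{P^\tau}.$$

Theorem 4.2 says that $\int|\dot F^\tau|^2P^\tau\le25I_\tau$. Also, $F_q^{\lambda_0}-F_p^{\lambda_0}=\int_0^1\dot F^\tau d\tau$.

Cauchy–Schwarz gives $(\sqrt P+\sqrt Q)^2\le P^\tau/(\tau(1-\tau))$. Therefore

$$\int_0^1\sqrt{I_\tau}\,d\tau\le H(P,Q)\int_0^1\frac{d\tau}{\sqrt{\tau(1-\tau)}}=\pi H(P,Q).\tag{19}$$

Since $\min(P,Q)\le P^\tau$, Minkowski's inequality proves the first bound in (2), with constant $5\pi<16$. The second is the data processing inequality.

For (3), note that $\int P^2/P^\tau=1+\tau^2I_\tau$. Cauchy–Schwarz gives

$$\int|\dot F^\tau|\,P\le5\sqrt{I_\tau}\,\big(1+\tau\sqrt{I_\tau}\big).$$

Direct integration shows that $\int_0^1\tau I_\tau\,d\tau=\mathrm{KL}(P\|Q)$. Now (3) follows from (19), the inequality $H^2\le\mathrm{KL}$, and data processing.

For (4), use $P\le P^\tau/(1-\tau)$ and $I_\tau\le\chi^2(P\|Q)/\tau$. These give

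$$\int|\dot F^\tau|^2P\le\frac{25\,\chi^2(P\|Q)}{\tau(1-\tau)}.$$

Apply Minkowski's inequality and data processing as before.

For general $p,q$, truncate both as in Appendix A. Truncation does not increase $\mathrm{KL}(p\|q)$ or $\chi^2(p\|q)$. The noisy densities converge pointwise and in $L^1$, so their Hellinger distance converges. By (6) and Fatou's lemma, the three bounds hold for every $\lambda_0>0$. Letting $\lambda_0\to0$ and applying Fatou's lemma again completes the proof. ∎

*Proof of Corollary 4.4.* Write $p^{[\sigma]}=p*N(0,\sigma^2I)$. The substitution $x_t=\sqrt t\,u_{1/\sqrt t}$ turns (1) into

$$\dot x_t=-\tfrac12\nabla\log p^{[\sqrt t]}(x_t).$$

Thus $f_{p,\sigma}(x)=\lim_{t\to\infty}x_t/\sqrt t$, where $x_{\sigma^2}=x$. Shifting time shows that, for $0<\eta<\sigma$, the map $f_{p,\sigma}$ is the encoder of $p*N(0,(\sigma^2-\eta^2)I)$ at noise level $\eta$. Taking $\eta<\min(\sigma,\sigma')$ and applying (2) gives

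$$\int|f_{p,\sigma}-f_{p,\sigma'}|^2\min(p^{[\sigma]},p^{[\sigma']})\le256\,H^2(p^{[\sigma]},p^{[\sigma']}).$$

Since $p^{[\sigma]}\to p$ in $L^1$, the family is Cauchy in $p$-probability. For two densities, choose a sequence $\sigma\to0$ along which the noisy densities converge almost everywhere and both encoders converge almost everywhere on $\{\min(p,q)>0\}$. Apply Fatou's lemma to (2). ∎

*Proof of Corollary 4.5.* Let $U=T_qZ$, so that $U\sim q_\Lambda$ and $Z=F_q(U)$. If the two indicators differ, exactly one of $Z$ and $F_p(U)$ lies in $F_p(B)$. The segment joining them then meets the boundary of that set. Hence

$$\operatorname{dist}(Z,\partial F_p(B))\le|F_p(U)-F_q(U)|.$$

By (2) and Markov's inequality, the right side exceeds $t$ with probability at most $\varepsilon+256\varepsilon^2/t^2$. This proves the first claim.

For the second, write $T_pZ-T_qZ=T_p(F_qU)-T_p(F_pU)$, use the Lipschitz bound, and apply (3) with $p$ and $q$ exchanged. ∎
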